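# ON THE GLOBAL CONVERGENCE OF AUGMENTED LAGRANGIAN METHODS WITH GENERAL LOWER-LEVEL CONSTRAINTS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Augmented Lagrangian method of Andreani, Birgin, Martínez and Schuverdt is considered, for continuously differentiable problems whose subproblems can be solved to the prescribed tolerances. A short, self-contained proof of its main convergence theorem is given. Feasible limit points that satisfy the Constant Positive Linear Dependence condition are KKT points, and, if the Mangasarian-Fromovitz condition holds at such a point, the multiplier estimates are bounded along every subsequence that converges to it. The usual reduction by Carathéodory's lemma and the subsequent selection of index sets are replaced by the minimization of a product and a difference of squares. The companion theorem on infeasible limit points follows from the same lemmas.

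**Key words:** Nonlinear programming, Augmented Lagrangian methods, global convergence, constraint qualifications, Lagrange multipliers.

## 1. Introduction.

The method of Andreani, Birgin, Martínez and Schuverdt [1] addresses problems of the form

$$\text{Minimize } f(x) \text{ subject to } x\in\Omega_1\cap\Omega_2. \tag{1.1}$$

The upper-level constraints, which define $\Omega_1$, are penalized. The lower-level constraints, which define $\Omega_2$, stay in the subproblems. The main theorem of [1], Theorem 4.2 there, has two parts. First, a feasible limit point is a KKT point if it satisfies the Constant Positive Linear Dependence (CPLD) condition [7, 12]. Second, if it satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ), the multiplier estimates are bounded along the subsequences that converge to it.

Later work on this theorem has followed two directions.

- Approximate KKT conditions: One shows that the algorithm fulfills the KKT conditions asymptotically [3, 8, 12] and then passes to the limit using a constraint qualification, which may be weaker than CPLD [5, 6]. This yields the simplest earlier proof known to us. A compact account of the passage to the limit may be found in [4, Section 4 and Theorem 5.1].
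- Boundedness of the computed multipliers: The updating formulae of the penalized constraints give bounded multipliers under quasinormality [2] or a Polyak-Łojasiewicz inequality (see [11] and its references). To start from CPLD, one must first derive those conditions. Moreover, the lower-level multipliers of [1] obey no updating formula and may be unbounded under CPLD (Example 1 below).

The proof in [1] and the proof by approximate KKT conditions both consist of four steps:

1. Show that the multipliers of inactive constraints vanish, arguing separately for bounded and unbounded penalty parameters.
2. Use Carathéodory's lemma to rewrite each combination of gradients with a linearly independent subfamily, preserving the signs.
3. Use the pigeonhole principle to make that subfamily independent of the iteration.
4. Normalize the new multipliers, if they are unbounded, and contradict CPLD.

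Here, step 1 becomes one inequality. Step 2, *including the proof of the lemma that it quotes*, is replaced by the choice of the multiplier vector that minimizes

$$P(y)=\prod_i(1+|y_i|)$$

and an application of $(a+b)(a-b)=a^2-b^2$. Step 3 disappears. Step 4 is carried out once and serves for CPLD, for MFCQ and for infeasible limit points. Besides elementary calculus and linear algebra, only the compactness of closed bounded sets is used.

Several ingredients are borrowed. The normalization is classical and is used in [1]. The separation of the algorithm from the passage to the limit comes from [3, 12]. The function $\log P$ is the log-sum penalty of sparse recovery [9], and it is known that minimizing a strictly concave sparsity measure produces basic solutions [10, 13]. Choosing a smallest representation is also a folklore way of proving that finitely generated cones are closed. Our contribution is the use of these ideas to shorten the convergence proof. The theorems themselves are those of [1].

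Section 2 contains the definitions and the idea of the proof, and Section 3 recalls the algorithm. The proofs are in Section 4. Two examples are given in Section 5, and Section 6 contains final remarks.

**Notation.** The $i$-th component of $v$ is $[v]_i$ or $v_i$. We write $\operatorname{supp}v=\{i\mid v_i\neq0\}$, and $v_+$ is the vector with components $\max\{0,v_i\}$. The symbol $\|\cdot\|$ stands for any norm. The columns of $\nabla F(x)$ are the gradients of the components of $F$. A limit along an infinite set $K\subset\mathbb N$ is written $\lim_{k\in K}$.

## 2. Overview of the proof.

We write (1.1) as

$$\text{Minimize } f(x)\text{ subject to } h_1(x)=0,\ g_1(x)\le0,\ h_2(x)=0,\ g_2(x)\le0, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h_j:\mathbb R^n\to\mathbb R^{m_j}$, $g_j:\mathbb R^n\to\mathbb R^{p_j}$ and $\Omega_j=\{x\mid h_j(x)=0,\ g_j(x)\le0\}$. All the functions are continuously differentiable on an open set that contains the iterates and their limit points.

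Consider any system of $q$ such constraints, and a point $x_*$ that satisfies them. Let $A(x)$ be the $n\times q$ matrix of the constraint gradients. The admissible multipliers at $x_*$ form the closed cone $Y=Y_1\times\dots\times Y_q$, where

$$Y_i=\begin{cases}\mathbb R&\text{if constraint } i \text{ is an equality},\\ [0,\infty)&\text{if it is an inequality, active at }x_*,\\ \{0\}&\text{if it is an inequality, inactive at }x_*.\end{cases}$$

In this notation:

- $x_*$ is a *KKT point* for the objective $f$ if $A(x_*)y=-\nabla f(x_*)$ for some $y\in Y$.
- *CPLD* holds at $x_*$ if, for each nonzero $w\in Y$ with $A(x_*)w=0$, the columns of $A(x)$ indexed by $\operatorname{supp}w$ are linearly dependent for all $x$ near $x_*$.
- *MFCQ* holds at $x_*$ if the gradients of the equalities are linearly independent and some vector $d$ is orthogonal to them and has negative inner product with the gradients of the active inequalities.

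Under MFCQ, the only $w\in Y$ with $A(x_*)w=0$ is $w=0$. Indeed, multiplying by $d$ shows that the inequality components of $w$ vanish, and linear independence takes care of the others.

The algorithm produces $y_k\in Y$ such that $A(x_k)y_k\to-\nabla f(x_*)$ along a subsequence. The difficulty is that $y_k$ may be unbounded. In that case CPLD provides a direction $z$ such that both $y_k+z$ and $y_k-z$ are equally valid multipliers. One of the two has a smaller value of $P$ than $y_k$. Hence, multipliers that minimize $P$ must be bounded.

## 3. Description of the Augmented Lagrangian algorithm.

The following is Algorithm 3.1 of [1], written in vector form. It uses the function

$$L(x,\lambda,\mu,\rho)=f(x)+\frac\rho2\left\|h_1(x)+\frac\lambda\rho\right\|_2^2+\frac\rho2\left\|\Big(g_1(x)+\frac\mu\rho\Big)_+\right\|_2^2 .$$

**Algorithm 3.1.** The data are $x_0\in\mathbb R^n$, $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, nonnegative tolerances $\varepsilon_k\to0$, and vectors $\bar\lambda_1\in[\bar\lambda_{\min},\bar\lambda_{\max}]$, $\bar\mu_1\in[0,\bar\mu_{\max}]$, where both boxes are compact.

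**Step 1.** *Initialization.* Put $k=1$ and $V_0=\max\{\|h_1(x_0)\|_\infty,\|g_1(x_0)_+\|_\infty\}$.

**Step 2.** *Subproblem.* Find $x_k$, $v_k\in\mathbb R^{m_2}$ and $u_k\in\mathbb R^{p_2}$ such that, for some $\varepsilon_{k,1},\varepsilon_{k,2},\varepsilon_{k,3}\in[0,\varepsilon_k]$ and all $i$,

$$\|\nabla_x L(x_k,\bar\lambda_k,\bar\mu_k,\rho_k)+\nabla h_2(x_k)v_k+\nabla g_2(x_k)u_k\|\le\varepsilon_{k,1}, \tag{3.1}$$

$$[u_k]_i\ge0,\qquad [g_2(x_k)]_i\le\varepsilon_{k,2},\qquad \|h_2(x_k)\|\le\varepsilon_{k,3}, \tag{3.2}$$

$$[g_2(x_k)]_i<-\varepsilon_{k,2}\ \Rightarrow\ [u_k]_i=0. \tag{3.3}$$

Stop if this cannot be done.

**Step 3.** *Multipliers.* Put

$$\lambda_{k+1}=\bar\lambda_k+\rho_kh_1(x_k),\qquad \mu_{k+1}=(\bar\mu_k+\rho_kg_1(x_k))_+, \tag{3.4}$$

and choose any $\bar\lambda_{k+1}\in[\bar\lambda_{\min},\bar\lambda_{\max}]$ and $\bar\mu_{k+1}\in[0,\bar\mu_{\max}]$.

**Step 4.** *Penalty parameter.* Put

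$$[\sigma_k]_i=\max\{[g_1(x_k)]_i,-[\bar\mu_k]_i/\rho_k\},\qquad V_k=\max\{\|h_1(x_k)\|_\infty,\|\sigma_k\|_\infty\}.$$

Take $\rho_{k+1}=\rho_k$ if $V_k\le\tau V_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

**Step 5.** Increase $k$ by one and return to Step 2.

## 4. Global convergence.

As in [1], we suppose throughout that the algorithm never stops at Step 2. By (3.1) and (3.4),

$$\nabla f(x_k)+\nabla h_1(x_k)\lambda_{k+1}+\nabla g_1(x_k)\mu_{k+1}+\nabla h_2(x_k)v_k+\nabla g_2(x_k)u_k\to0. \tag{4.1}$$

The test at Step 4 either fails infinitely often or is eventually always passed. So,

$$\rho_k\to\infty\quad\text{or}\quad V_k\to0. \tag{4.2}$$

The first lemma deals with complementarity.

**Lemma 4.1.** *Let $\{x_k\}$ be generated by Algorithm 3.1 and let $\lim_{k\in K}x_k=x_*$. If an inequality constraint of either level holds strictly at $x_*$, its multiplier ($[\mu_{k+1}]_i$ or $[u_k]_i$) is zero for all large $k\in K$.*

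*Proof.* If $[\mu_{k+1}]_i>0$, then $[g_1(x_k)]_i>-[\bar\mu_k]_i/\rho_k$. Hence $[\sigma_k]_i=[g_1(x_k)]_i$ and

$$-[g_1(x_k)]_i\le\min\{V_k,\ [\bar\mu_{\max}]_i/\rho_k\}.$$

If $[u_k]_i>0$, then $-[g_2(x_k)]_i\le\varepsilon_k$ by (3.3). Both bounds tend to zero, the first one by (4.2). Therefore, a constraint whose multiplier is positive for infinitely many $k\in K$ has a nonnegative value at $x_*$. □

The second lemma does not involve the algorithm. It applies to any constraint system, with $x_*$, $A$ and $Y$ as in Section 2.

**Lemma 4.2.** *Assume that $x_k\to x_*$, $y_k\in Y$ and $A(x_k)y_k\to b$.*

*(a) If MFCQ holds at $x_*$, then $\{y_k\}$ is bounded.*

*(b) If CPLD holds at $x_*$, then $b=A(x_*)y_*$ for some $y_*\in Y$.*

*Proof.* If $\{y_k\}$ is unbounded, there is a subsequence along which $\|y_k\|\to\infty$ and $y_k/\|y_k\|$ converges to some $w$. Then

$$0\ne w\in Y,\qquad A(x_*)w=0,\qquad \operatorname{supp}w\subset\operatorname{supp}y_k \tag{4.3}$$

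for all large $k$ in the subsequence. MFCQ excludes such a $w$, which proves (a).

For (b), replace each $y_k$ by a minimizer of $P(y)=\prod_{i=1}^q(1+|y_i|)$ over the nonempty closed set

$$F_k=\{y\in Y\mid A(x_k)y=A(x_k)y_k\}.$$

A minimizer exists because $P$ is continuous and $P(y)\ge\|y\|_\infty$. The hypotheses of the lemma still hold after the replacement.

Suppose that the new sequence is unbounded. By (4.3) and CPLD, for some $k$ there is $z\neq0$ such that $A(x_k)z=0$ and $\operatorname{supp}z\subset\operatorname{supp}y_k$. Write $y=y_k$ and scale $z$ so that $|z_i|\le|y_i|$ for all $i$. Then $y\pm z\in F_k$, and the numbers $|y_i+z_i|$, $|y_i-z_i|$ are $|y_i|+|z_i|$, $|y_i|-|z_i|$ in some order. Thus,

$$P(y+z)\,P(y-z)=\prod_{i=1}^q\big((1+|y_i|)^2-z_i^2\big)<P(y)^2, \tag{4.4}$$

which contradicts the minimality of $P(y)$. So the new sequence is bounded, and any of its limit points may be taken as $y_*$. □

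We now obtain the two global convergence theorems of [1]. The first one, Theorem 4.1 of [1], concerns feasibility. It is not needed for the main theorem.

**Theorem 4.3.** *Let $x_*$ be a limit point of a sequence generated by Algorithm 3.1. Then $x_*\in\Omega_2$. If $\{\rho_k\}$ is bounded, $x_*$ is feasible for (2.1). If $\{\rho_k\}$ is unbounded and the constraints of $\Omega_2$ satisfy CPLD at $x_*$, then $x_*$ is a KKT point of*

$$\text{Minimize }\ \Phi(x)=\tfrac12\big(\|h_1(x)\|_2^2+\|g_1(x)_+\|_2^2\big)\ \text{ subject to } x\in\Omega_2.$$

*Proof.* Let $\lim_{k\in K}x_k=x_*$. By (3.2), $x_*\in\Omega_2$. If $\{\rho_k\}$ is bounded, then $V_k\to0$ by (4.2). Since $g_1(x_k)\le\sigma_k$, this gives $x_*\in\Omega_1$.

Otherwise $\rho_k\to\infty$. As $\bar\lambda_k$ and $\bar\mu_k$ are bounded, (3.4) shows that $\lambda_{k+1}/\rho_k\to h_1(x_*)$ and $\mu_{k+1}/\rho_k\to g_1(x_*)_+$ along $K$. Dividing (4.1) by $\rho_k$ gives

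$$\lim_{k\in K}\Big(\nabla h_2(x_k)\frac{v_k}{\rho_k}+\nabla g_2(x_k)\frac{u_k}{\rho_k}\Big)=-\nabla\Phi(x_*).$$

By (3.2) and Lemma 4.1, $(v_k,u_k)/\rho_k$ lies in the cone $Y$ of the lower-level system for all large $k\in K$. The result follows from Lemma 4.2(b) applied to that system. □

The main theorem, Theorem 4.2 of [1], concerns optimality.

**Theorem 4.4.** *Let $\{x_k\}$ be generated by Algorithm 3.1 and let $\lim_{k\in K}x_k=x_*\in\Omega_1\cap\Omega_2$. If the constraints of (2.1) satisfy CPLD at $x_*$, then $x_*$ is a KKT point of (2.1). If they satisfy MFCQ at $x_*$, then $\{(\lambda_{k+1},\mu_{k+1},v_k,u_k)\}_{k\in K}$ is bounded.*

*Proof.* Take $A=(\nabla h_1,\nabla g_1,\nabla h_2,\nabla g_2)$ and $y_k=(\lambda_{k+1},\mu_{k+1},v_k,u_k)$. By (3.2), (3.4) and Lemma 4.1, $y_k\in Y$ for all large $k\in K$. By (4.1), $\lim_{k\in K}A(x_k)y_k=-\nabla f(x_*)$. The two assertions are now parts (b) and (a) of Lemma 4.2. □

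## 5. Examples.

Both examples have only linear lower-level constraints, so that CPLD holds.

**Example 1:** *The computed multipliers may be unbounded under CPLD.*

$$\text{Minimize } x\ \text{ subject to } x\le0,\ -x\le0.$$

The choices $x_k=0$ and $u_k=(k,k+1)$ satisfy (3.1)–(3.3) with zero tolerances, and $\{u_k\}$ is unbounded. This is why the multipliers are replaced in Lemma 4.2(b). Here $F_k=\{(t,t+1)\mid t\ge0\}$, and the minimizer of $P$ is $(0,1)$ for every $k$.

**Example 2:** *The theorem implies that finitely generated cones are closed.*

Let $B$ be a matrix and suppose that $Bu_k\to b$ with $u_k\ge0$. Consider

$$\text{Minimize } -b^Tx\ \text{ subject to } B^Tx\le0.$$

The points $x_k=0$, with multipliers $u_k$ and tolerances $\varepsilon_k=\|Bu_k-b\|$, form a run of Algorithm 3.1. Theorem 4.4 gives $b=Bu$ for some $u\ge0$. Every proof of the main theorem must therefore establish or quote at least this classical fact. The proof in Section 4 establishes it, since it is the case of Lemma 4.2(b) in which $A$ is constant.

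## 6. Final Remarks.

The proof of the main theorem consists of one inequality (Lemma 4.1), one normalization (4.3) and one identity (4.4). The identity does the work of Carathéodory's lemma, since it shows that the columns used by a minimizer of $P$ are linearly independent. It does so in a single step, for equalities and inequalities together, with no successive elimination of columns. No index set has to be fixed along a subsequence, because the inclusion in (4.3) holds automatically.

The saving is greatest with respect to [1], where the whole reduction is performed once for each of the two theorems. With respect to the proof by approximate KKT conditions, it consists of the auxiliary lemma, the pigeonhole argument and the separate complementarity cases. The overall plan of replacing the multipliers and normalizing is the same.

Two related matters are outside the scope of this paper:

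1. Convergence to KKT points is known under constraint qualifications weaker than CPLD [5, 6]. Those extensions are not reproved here.
2. The boundedness of the penalty parameters [1, Section 5] is a separate, local result. It rests on second-order assumptions and is not addressed by the present argument.
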